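# How much is lost by searching for the maximal spacing among midpoints: balls, cubes and simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aaron's test of the convexity of a density support uses the radius of the largest empty ball centred in the convex hull of the sample. In high dimension she suggests trying only midpoints of pairs of observations as centres. We study the worst ratio between the exact statistic and this substitute over sets of $n$ points in $\mathbb R^d$. For balls it is

$$\log_2\min\Big\{d,\frac{\log n}{\log\log\log n}\Big\}+O(1).$$

If the ball is replaced by any centrally symmetric convex body, the ratio is at most $(1+o(1))\log_2\log n$ in every dimension. For $d\ge n$ the cube attains this bound, and its ratio exceeds that of the ball by an unbounded amount. Without symmetry the ratio can be exponentially larger: it is $(1+o(1))\log_2 n$ for the simplex when $d\ge n$. Searching barycentres of $k$ observations only changes the base of the logarithm from $2$ to $k$.

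**key words:** density support, convexity test, maximal spacing, approximately convex set.

# 1 Introduction, notation and hypotheses

## 1.1 Introduction

The test $T_1$ of Aaron [1] rejects the convexity of the support when

$$\delta(\mathcal X_n)=\max_{y\in\mathcal H(\mathcal X_n)}\ \min_{x\in\mathcal X_n}|x-y|$$

is large, where $\mathcal H(\mathcal X_n)$ is the convex hull of the sample. The statistic is computed from the Delaunay complex, which restricts the method to small dimensions. Section 3.3.2 of [1] proposes a remedy inspired by Delicado, Hernández and Lugosi [7]: let $y$ range only over the midpoints $(X_i+X_j)/2$. The loss caused by this restriction is not analysed there.

Two lines of earlier work are relevant.

- Casini and Papini [5] bounded the loss in terms of the dimension. Dilworth, Howard and Roberts [9] found the exact Euclidean constant, which is $\log_2d+O(1)$, and noted its use for estimating $\delta$ in polynomial time. In [10] they studied the diameter of nearly extremal sets. Their examples are infinite. For $n$ points in arbitrary dimension, their bound is $\log_2n+O(1)$.
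- The empty set need not be a ball. Deheuvels [6] used cubes, while Janson [11] and Aaron, Cholaquidis and Fraiman [2] allow any convex shape. These authors keep the whole empty set inside a given region. As in $T_1$, we constrain only its centre.

In terms of the dimension, all norms give essentially the same loss [9]. We show that in terms of the number of observations the shape matters. For $d\ge n$ the worst losses are as follows.

| Shape | Worst ratio of the exact statistic to the midpoint statistic |
|---|---|
| ball | $\log_2\log n-\log_2\log\log\log n+O(1)$ |
| cube | between $\log_2\log n-O(1)$ and $\log_2\log n+O(\log\log\log n)$ |
| simplex | between $\log_2n-O(\log\log n)$ and $\log_2n+O(1)$ |

Thus the bound obtained from [9] can be improved exponentially for every symmetric shape, but not for the simplex. Section 2 treats balls. Section 3 treats the other shapes and the consequences for the test. The proofs are in the appendices.

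## 1.2 Hypotheses

A *shape* is a compact convex set $A\subset\mathbb R^d$ with the origin in its interior. It is *symmetric* if $A=-A$. Cubes and simplices have their barycentre at the origin.

Theorems 1 to 3 are worst-case statements about arbitrary finite sets. In Theorems 1 and 2 we assume $n\ge10^7$, so that $\log\log\log n\ge1$. The density-weighted statistics of [1] are not considered.

## 1.3 Notations

The Euclidean norm is $|\cdot|$ and its unit ball is $\mathcal B$. For a random vector, $\operatorname{Var}W=\mathbb E|W-\mathbb EW|^2$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\mathcal X$ be a finite set, $A$ a shape and $k\ge2$ an integer.

- $\mathcal H_s(\mathcal X)$ is the set of convex combinations of at most $s$ points of $\mathcal X$.
- $\|v\|_A=\inf\{r>0:v\in rA\}$ and $g(y)=\min_{x\in\mathcal X}\|x-y\|_A$. So $g(y)$ is the size of the largest copy of $A$ centred at $y$ whose interior misses $\mathcal X$.
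- $\delta=\delta(\mathcal X)$ is the maximum of $g$ on $\mathcal H(\mathcal X)$.
- $\delta_k=\delta_k(\mathcal X)$ is the maximum of $g((x_1+\dots+x_k)/k)$ over $x_1,\dots,x_k\in\mathcal X$, repetitions being allowed. The midpoint statistic is $\delta_2$.

Clearly $\delta_k\le\delta$. The quantity under study is

$$\rho_k(A,n)=\sup\Big\{\frac{\delta(\mathcal X)}{\delta_k(\mathcal X)}:\ \mathcal X\subset\mathbb R^d,\ 2\le\#\mathcal X\le n\Big\}.$$

# 2 Search with balls

For balls the loss can be found up to an additive constant, uniformly in $n$, $d$ and $k$.

**Theorem 1.** *Let $n\ge10^7$, $d\ge1$, $k\ge2$ and*

$$D=\min\Big\{d,\frac{\log n}{\log\log\log n}\Big\}.$$

*Then:*

- *(i) $\rho_k(\mathcal B,n)\le\log_kD+35$.*
- *(ii) $\rho_k(\mathcal B,n)\ge\log_kD-5$.*

*Remark:* When the dimension is unrestricted, the smallest set on which midpoints underestimate $\delta$ by a large factor $R$ therefore has $R^{\Theta(2^R)}$ points. Also, guaranteeing a factor $R$ requires $k\ge D^{1/(R+5)}$. No fixed $k$ gives a constant-factor approximation.

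The main idea behind (i) is the following. Average independent points of $\mathcal X$ along a binary tree, rounding back to $\mathcal X$ at each node. The mean of the rounding error can grow with the depth, but its variance stays bounded. Since the root takes at most $n$ values, $\mathcal X$ must lie near a subspace of small dimension.

# 3 Search with other shapes

## 3.1 Symmetric shapes

The variance argument is Euclidean. Its leading term nevertheless holds for every norm.

**Theorem 2.** *Let $n\ge10^7$ and $k\ge2$.*

- *(i) For every symmetric shape $A$, in any dimension,*
$$\rho_k(A,n)\le\log_k\log n+4\log_k\log\log n+C.$$
- *(ii) If $A$ is a cube of dimension $d\ge n$, then $\rho_k(A,n)\ge\log_k\log n-5$.*

The proof of (i) applies the Euclidean argument to a dual set of linear functionals, then removes points from a convex combination by partial colouring. Point (ii) shows that the negative second-order term of Theorem 1 is absent for cubes. Given the size of that term, this distinction is only of asymptotic interest.

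## 3.2 Shapes without symmetry

**Theorem 3.** *Let $n\ge3$ and $k\ge2$.*

- *(i) For every shape $A$, $\rho_k(A,n)\le\log_kn+3$.*
- *(ii) If $A$ is a simplex of dimension $d\ge n$, then $\rho_k(A,n)\ge\log_k(n/\log n)-3$.*

For an integer $R$ and $k=2$, the example reaches the ratio $R$ with only $R2^R+1$ points.

## 3.3 Consequence for the test

For every critical value $a$ and every sample of size $n$,

$$\{\delta>\rho_k(A,n)\,a\}\subset\{\delta_k>a\}\subset\{\delta>a\}.$$

Upper bounds on the level of the exact test therefore remain valid for the restricted search. The restricted search also detects every empty region larger than $\rho_k(A,n)a$. The lower bounds above persist for uniform samples from smooth supports.

**Theorem 4.** *Let $A$ be a shape, $k\ge2$, $a>0$, $n\ge10$ and $n'=\lfloor n/(2\log n)\rfloor$. There is a finite union $S$ of disjoint closed balls, depending on $A,k,a,n$, such that $n$ independent uniform observations on $S$ satisfy, with probability at least $1-1/n$,*

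$$\delta_k(\mathcal X_n)<a\qquad\text{and}\qquad\delta(\mathcal X_n)>(\rho_k(A,n')-1)\,a.$$

Replacing $n$ by $n'$ does not change the leading terms in Theorems 1 to 3.

# 4 Conclusion

For symmetric shapes, midpoint search loses at most a doubly logarithmic factor in any dimension. For balls the exact loss is known up to an additive constant. Two second-order questions are left open.

- Can the term $4\log_k\log\log n$ be removed from Theorem 2?
- Is the factor $\log n$ in Theorem 3(ii) necessary?

# References

[1] C. Aaron. A new test of the convexity of the density support. Preprint, 2012.

[2] C. Aaron, A. Cholaquidis and R. Fraiman. A generalization of the maximal-spacings in several dimensions and a convexity test. *Extremes*, 20, 2017. arXiv:1411.2482.

[3] S. Artstein, V. Milman and S. Szarek. Duality of metric entropy. *Ann. of Math.*, 159:1313–1328, 2004.

[4] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1:319–325, 1981.

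[5] E. Casini and P. L. Papini. Almost convex sets and best approximation. *Ricerche Mat.*, 40:299–310, 1991.

[6] P. Deheuvels. Strong bounds for multidimensional spacings. *Z. Wahrsch. Verw. Gebiete*, 64:411–424, 1983.

[7] P. Delicado, A. Hernández and G. Lugosi. Data-based decision rules about the convexity of the support of a distribution. *Electron. J. Statist.*, 8:96–129, 2014.

[8] J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 91:893–912, 2004.

[9] S. J. Dilworth, R. Howard and J. W. Roberts. Extremal approximately convex functions and estimating the size of convex hulls. *Adv. Math.*, 148:1–43, 1999.

[10] S. J. Dilworth, R. Howard and J. W. Roberts. On the size of approximately convex sets in normed spaces. *Studia Math.*, 140:213–241, 2000.

[11] S. Janson. Maximal spacings in several dimensions. *Ann. Probab.*, 15:274–280, 1987.

[12] V. Milman and S. Szarek. A geometric lemma and duality of entropy numbers. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, Springer, 2000.

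# Appendices

## A Proof of Theorem 1

### A.1 Combinations of few points

The first lemma holds for every shape. For $k=2$ it is essentially Theorem 2.3 of [9].

**Lemma 1.** *If $s\ge2$ and $y\in\mathcal H_s(\mathcal X)$, then*

$$g(y)\le\delta_k\sum_{j\ge0}\min\{1,(s-1)k^{-j}\}\le(\log_ks+3)\,\delta_k.$$

*In particular $\delta_2\le2\delta_k$ and $\rho_k(A,n)\le\log_k\min\{n,d+1\}+3$.*

*Proof.* Choosing a nearest point of $\mathcal X$ for each $y_i$ and using subadditivity gives

$$g\Big(\frac1k\sum_{i=1}^k y_i\Big)\le\delta_k+\frac1k\sum_{i=1}^kg(y_i).$$

Write $y=\int_0^1\xi$, where $\xi$ is a step function with values in $\mathcal X$ and at most $s-1$ jumps. Let $y_I$ be the mean of $\xi$ on an interval $I$. Let $G_j$ be the average of $g(y_I)$ over the partition of $[0,1]$ into $k^j$ equal intervals.

We have $g(y_I)=0$ unless $I$ has a jump in its interior, which happens for at most $s-1$ intervals. Applying the displayed inequality to those intervals gives

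$$G_j\le G_{j+1}+\delta_k\min\{1,(s-1)k^{-j}\}.$$

Since $G_0=g(y)$ and $G_j\to0$, the first inequality follows. The terms with $j\ge\lceil\log_ks\rceil$ sum to at most $2$, which gives the second. For $s=2$ the whole series is at most $2$. The last assertion follows from Carathéodory's theorem. □

In A.2 to A.4 the shape is $\mathcal B$ and $2\le\#\mathcal X\le n$.

### A.2 A small set is close to a subspace

**Lemma 2.** *Let $\bar Y$ be the average of $2^j$ independent random points of $\mathcal X$, not necessarily identically distributed. There is $z\in\mathbb R^d$ such that*

$$P(|\bar Y-z|\le5\delta_2)\ge\frac1{2n}.$$

*Proof.* By induction on $j$ we construct a point $Z\in\mathcal X$, a function of the $2^j$ random points, such that

$$\sqrt{\operatorname{Var}(Z-\bar Y)}\le(2+\sqrt2)\,\delta_2.$$

For $j=0$ take $Z=\bar Y$. Otherwise construct $Z'$ and $Z''$ from the two halves, and let $Z$ be a point of $\mathcal X$ nearest to their midpoint. Then

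$$Z-\bar Y=\xi+\tfrac12(Z'-\bar Y')+\tfrac12(Z''-\bar Y''),\qquad|\xi|\le\delta_2.$$

The last two terms are independent. The standard deviation is therefore at most $\delta_2+(2+\sqrt2)\delta_2/\sqrt2=(2+\sqrt2)\delta_2$.

Put $c=\mathbb E(Z-\bar Y)$. By Chebyshev's inequality, $|Z-c-\bar Y|\le5\delta_2$ with probability at least $1/2$. The vector $Z-c$ takes at most $n$ values, and one of them is a suitable $z$. □

**Lemma 3.** *Let $m$ be a power of two. There is an affine subspace of dimension at most $m-1$ whose distance to every point of $\mathcal X$ is at most*

$$670\,(2n)^{2/m}\sqrt m\,\delta_2.$$

*Proof.* Translate so that $0\in\mathcal X$. Successively choose $v_i\in\mathcal X$ farthest from $\operatorname{span}(v_1,\dots,v_{i-1})$, at distance $h_i$. Then $h_1\ge\dots\ge h_m$. It suffices to bound $h=h_m$, and we may assume $h>0$.

Let $t$ be the smallest power of two with $t\ge9e^2(2n)^{2/m}$. For each $i\le m$ draw $t$ independent points uniformly from $\{0,v_i\}$. The average of all these points is

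$$\bar Y=\frac1{tm}\sum_{i=1}^mN_iv_i,$$

where the $N_i$ are independent binomial $(t,1/2)$ variables.

In the Gram–Schmidt basis of $v_1,\dots,v_m$, the $i$th coordinate of $\bar Y$ is $h_iN_i/(tm)$ plus a function of $N_{i+1},\dots,N_m$. For every real $c$,

$$\mathbb E\,e^{-(h_i/h)^2(N_i-c)^2}\le\frac1{\sqrt t}\sum_{l\in\mathbb Z}e^{-(l-c)^2}\le\frac3{\sqrt t}.$$

Integrating over $N_1$, then $N_2$, and so on, we get for every $z$

$$\mathbb E\exp\Big(-\frac{t^2m^2}{h^2}|\bar Y-z|^2\Big)\le\Big(\frac3{\sqrt t}\Big)^m\le\frac{e^{-m}}{2n}.$$

For the point $z$ of Lemma 2, the left side is at least $\exp(-25t^2m^2\delta_2^2/h^2)/(2n)$. Hence $h\le5t\sqrt m\,\delta_2$. Finally $5t\le90e^2(2n)^{2/m}\le670(2n)^{2/m}$. □

### A.3 An unbiased sparse representation

The next proof uses the random walk of balanced sampling [8], with directions chosen to control the variance.

**Lemma 4.** *Let $M\ge1$ be an integer. Suppose that $\mathcal X$ is within distance $h$ of an affine subspace of dimension at most $M-1$. Then each $y\in\mathcal H(\mathcal X)$ is the mean of a finitely valued random point $W\in\mathcal H_{3M}(\mathcal X)$ with $\operatorname{Var}W\le2h^2/M$.*

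*Proof.* Write $x_i=p_i+r_i$, with $p_i$ in the subspace and $|r_i|\le h$. Start from convex weights $\lambda$ with $y=\sum\lambda_ix_i$. Call $i$ free if $0<\lambda_i<1/M$.

Suppose that the set $F$ of free indices has at least $2M$ elements. The vectors $u\in\mathbb R^F$ with $\sum u_i=0$ and $\sum u_ip_i=0$ form a space of dimension at least $\#F/2$. The sum of $|\sum u_ir_i|^2$ over an orthonormal basis of this space is at most $\sum_{i\in F}|r_i|^2\le h^2\#F$. So it contains a unit vector $u$ with

$$\Big|\sum u_ix_i\Big|^2\le2h^2.$$

Consider the interval of all $\tau$ such that $0\le\lambda_i+\tau u_i\le1/M$ for every $i\in F$. Choose $\tau$ at random among its two endpoints, with mean zero, and replace $\lambda$ by $\lambda+\tau u$. At least one index ceases to be free.

Repeat until fewer than $2M$ indices are free. Call the final weights $\lambda^*$ and put $W=\sum\lambda_i^*x_i$. At most $M$ weights are at least $1/M$, so $W\in\mathcal H_{3M}(\mathcal X)$.

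The weights form a martingale. Hence $\mathbb EW=y$, and orthogonality of the increments gives $\operatorname{Var}W\le2h^2\operatorname{Var}\lambda^*$. Only initially free weights move. They stay in $[0,1/M]$ and sum to at most $1$, so $\operatorname{Var}\lambda^*\le1/M$. □

Lemmas 3 and 4 together give the following statement.

**Corollary 1.** *Let $m$ be a power of two and $M\ge m$ an integer. Each $y\in\mathcal H(\mathcal X)$ is the mean of a finitely valued $W\in\mathcal H_{3M}(\mathcal X)$ with*

$$\operatorname{Var}W\le2^{20}\,\frac mM\,(2n)^{4/m}\,\delta_2^2.$$

### A.4 Upper bound (point (i))

The triangle inequality is too crude for the second-order term. One more midpoint makes the two errors add in squares.

**Lemma 5.** *If $W$ is finitely valued with mean $y$, then*

$$g(y)\le\delta_2+\sqrt{\mathbb Eg(W)^2+\operatorname{Var}W}.$$

*Proof.* Let $Z=W+\xi$ be a point of $\mathcal X$ nearest to $W$. Let $V$ be the midpoint of two independent copies of $Z$. We always have $g(y)\le\delta_2+|V-y|$. Moreover

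$$\mathbb E|V-y|^2=|\mathbb E\xi|^2+\tfrac12\operatorname{Var}(W+\xi)\le|\mathbb E\xi|^2+\operatorname{Var}\xi+\operatorname{Var}W.$$

The right side equals $\mathbb Eg(W)^2+\operatorname{Var}W$. □

Lemma 1 already gives $\rho_k(\mathcal B,n)\le\log_kd+4$. For the bound in terms of $n$, normalise $\delta_k=1$ and put $w=\log\log n$. Let $m$ be the smallest power of two with $m\ge8k\log n/\log w$, and set

$$M=2^{22}m,\qquad r=\log_k(3M)+3.$$

Take $y\in\mathcal H(\mathcal X)$ and $W$ as in Corollary 1. By Lemma 1, $g(W)\le r$ and $\delta_2\le2$. Therefore

$$\operatorname{Var}W\le n^{8/m}\le w^{1/k}\le1+\frac wk\le1+\frac w{2\log k}\le r,$$

where the last inequality uses $M\ge\sqrt{\log n}$. Lemma 5 now gives

$$g(y)\le2+\sqrt{r^2+r}\le r+\tfrac52.$$

Since $3M\le3\cdot2^{26}k\log n/\log w$, this is at most $\log_k(\log n/\log w)+35$. □

### A.5 An example (point (ii))

The following set is a finite variant of the entropy graph of [10, Theorem 5.5]. Mass gains one unit of height each time it is averaged, until it reaches the top. Only mass at the top is rounded, so the two errors never affect the same mass.

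**Lemma 6.** *Let $J\ge2$ and $b\ge1$ be integers, and let $s=k^J$. There are a set $\mathcal X\subset\mathbb R^s\times\mathbb R$, of affine dimension at most $s$, and a point $y\in\mathcal H(\mathcal X)$ such that:*

- *(a) $\#\mathcal X\le(100b)^s$;*
- *(b) every barycentre of $k$ points of $\mathcal X$ differs from some point of $\mathcal X$ by a vector $(v,t)$ with $|v|+|t|\le1$;*
- *(c) if $x\in\mathcal X$, $x-y=(v,t)$ and $r=|v|/b$, then $t\ge J-1-\min\{r,r^2\}$.*

*Proof.* Let $\mathcal P$ be the set of probability vectors in $\mathbb R^s$ whose coordinates are multiples of $1/(bs)$. A *table* is an array $(c_{ij})$, with $1\le i\le s$ and $0\le j\le J$, such that $c_{ij}$ is a nonnegative integer multiple of $k^{-j}$ and $\theta=1-\sum c_{ij}\ge0$. For each table and each $p\in\mathcal P$, put in $\mathcal X$ the point

$$(b\sqrt s\,q,\ t),\qquad q=\sum_{i,j}c_{ij}e_i+\theta p,\qquad t=\sum_{i,j}jc_{ij}+J\theta.$$

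Since $q$ is a probability vector, the affine dimension is at most $s$.

(a) The point is determined by $\sum c_{ij}e_i$, by $t$ and by $p$. These take at most

$$\binom{2s}s\le4^s,\qquad Js+1\le4^s,\qquad\binom{(b+1)s}s\le(6b)^s$$

values respectively.

(b) Given $k$ points, let $\bar c,\bar q,\bar t$ be the averages of their data. Define a table by $c'_{i0}=0$ and $c'_{i,j+1}=\bar c_{ij}$ for $j<J$. Put $\theta'=1-\sum c'_{ij}$. Its height is $\bar t+1-\theta'$, and

$$\bar q=\sum c'_{ij}e_i+\theta'p^*$$

for some probability vector $p^*$. Round $p^*$ to $p'\in\mathcal P$, moving each coordinate by at most $1/(bs)$. Then $b\sqrt s\,|p'-p^*|\le1$. The point given by $(c',p')$ differs from the barycentre by $(v,1-\theta')$, with $|v|\le\theta'$.

(c) Let $u$ be the uniform probability vector and $y=(b\sqrt s\,u,0)$. This is the average of the points $(b\sqrt s\,e_i,0)\in\mathcal X$. For a point of $\mathcal X$ we have $r^2=s|q|^2-1$.

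If $c_{ij}>0$, then $sq_i\ge k^{J-j}$. By Jensen's inequality,

$$J-t=\sum_{i,j}(J-j)c_{ij}\le\sum_iq_i\log_2(1+sq_i)\le\log_2(2+r^2).$$

It remains to use $1+r^2/2\le2^{r^2}$ and $1+r^2/2\le2^r$. These follow from the first two and the first four terms of the exponential series, respectively. □

To prove (ii), take $J=\lfloor\log_k(D/6)\rfloor$. If $J<2$ the claim follows from $\rho_k\ge1$. Otherwise apply Lemma 6 with $b=J$. The set embeds isometrically in $\mathbb R^d$. It has at most $n$ points, because $s\le D/6$ and $\log(100J)\le6\log\log\log n$.

By (b), $\delta_k\le1$. By (c) and $J^2\ge2(J-1)$,

$$|x-y|^2=J^2r^2+t^2\ge2(J-1)(J-1-t)+t^2\ge(J-1)^2.$$

Hence $\delta/\delta_k\ge J-1\ge\log_kD-5$. □

## B Proof of Theorem 2

In this appendix $\ell=\log n$. Let $\nu(K,T)$ be the least number of translates of $T$ that cover $K$, and let $Q^\circ$ be the polar of $Q$. We use the duality theorem of Artstein, Milman and Szarek.

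**Theorem 5 ([3]).** *There are absolute constants $\alpha,\beta>0$ such that every origin-symmetric convex body $Q$ in a Euclidean space satisfies $\nu(Q,\mathcal B)\le\nu(\mathcal B,\alpha Q^\circ)^\beta$.*

### B.1 A partial colouring

**Lemma 7.** *Let $Q=\mathcal H(\{\pm a_1,\dots,\pm a_n\})\subset\mathbb R^N$ satisfy $\nu(\mathcal B,Q^\circ)\le n^2$. There is a set $U$ of at most $n^C$ unit vectors such that*

$$Q\cap\mathcal B\subset C\log\ell\cdot\mathcal H(U).$$

After the use of duality, this is a form of the geometric lemma of Milman and Szarek [12], who proved a mean width estimate with a polylogarithmic loss. We derive the form needed here from Appendix A.

*Proof.* We may assume $Q\ne\{0\}$ and work in its span, since orthogonal projection preserves the covering hypothesis. Theorem 5, applied to $\alpha Q$, covers $Q$ by $n^{2\beta}$ balls of radius $1/\alpha$. Project their centres onto $Q$ and add the points $\pm a_j$. We obtain a set $\mathcal Y$ with

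$$\#\mathcal Y\le n^C,\qquad\mathcal H(\mathcal Y)=Q,\qquad\delta_2(\mathcal Y)\le\delta(\mathcal Y)\le C$$

for the Euclidean norm.

Let $U$ be obtained by normalising the nonzero vectors among $\pm z$ and $\pm(z-(x+x')/2)$, for $x,x',z\in\mathcal Y$. Let $\|\cdot\|_*$ be the norm with unit ball $\mathcal H(U)$. It dominates the Euclidean norm and agrees with it on the listed vectors. In particular $\delta_2(\mathcal Y)\le C$ for this norm too.

Let $w\in Q\cap\mathcal B$. Apply Corollary 1 to $\mathcal Y$, taking for $m=M$ the smallest power of two that is at least $\ell$. This gives $w=\mathbb EW$, with $W\in\mathcal H_{6\ell}(\mathcal Y)$ and $\operatorname{Var}W\le C$. Lemma 1, for the norm $\|\cdot\|_*$, gives $Z\in\mathcal Y$ with $\|W-Z\|_*\le C\log\ell$. Hence

$$\|W\|_*\le\|W-Z\|_*+|Z|\le2\|W-Z\|_*+|W|.$$

Taking expectations yields $\|w\|_*\le C\log\ell$. □

The next step is Beck's pigeonhole argument [4].

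**Corollary 2.** *Under the hypothesis of Lemma 7, if $N\ge C\ell$, there is $u\in\{-1,0,1\}^N$ with at least $N/8$ entries equal to $-1$ and*

$$\max_j|\langle a_j,u\rangle|\le C\sqrt\ell\,\log\ell.$$

*Proof.* By Hoeffding's inequality, at least half of the vectors $\varepsilon\in\{-1,1\}^N$ satisfy $\max_{v\in U}\langle\varepsilon,v\rangle\le C\sqrt\ell$. By Lemma 7 they belong to

$$\tau(Q\cap\mathcal B)^\circ\subset\tau(Q^\circ+\mathcal B),\qquad\tau=C\sqrt\ell\,\log\ell.$$

They are therefore covered by $n^2$ translates of $2\tau Q^\circ$. At least $2^{N-1}/(n^2(N+1))$ of them lie in the same translate and have the same coordinate sum.

A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements, which is a smaller number when $N\ge C\ell$. So two of these vectors, $\varepsilon$ and $\varepsilon'$, differ in more than $N/4$ places. The vector $u=(\varepsilon-\varepsilon')/2$ lies in $2\tau Q^\circ$. Its coordinates sum to zero, so half of its nonzero entries equal $-1$. □

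### B.2 Upper bound (point (i))

Let $K=\mathcal H(\mathcal X)$ and choose $y\in K$ with $g(y)=\delta$. For each $x\in\mathcal X$ choose a linear functional $f_x$ of dual norm $1$ such that $f_x(x-y)=\|x-y\|_A\ge\delta$. Put

$$[v]=\max_{x\in\mathcal X}|f_x(v)|\le\|v\|_A.$$

**Lemma 8.** *Let $w\in K$ be a convex combination of $s\ge C\ell$ points of $\mathcal X$, with positive weights. There is $w'\in\mathcal H_{23s/24}(\mathcal X)$ such that*

$$[w'-w]\le C\delta\sqrt{\ell/s}\,\log\ell.$$

*Proof.* Write $w=\sum\lambda_ix_i$. Let $I$ index the $N=\lfloor s/2\rfloor$ smallest weights. Each of them is at most $2/s$, and their sum is at most $1/2$. For $u\in\mathbb R^I$ put

$$Tu=\sum_{i\in I}u_i\lambda_i(x_i-w).$$

If $|u|\le\sqrt s/2$, then $\sum|u_i|\lambda_i\le1$. Separating positive and negative coordinates, and using the symmetry of $A$, we get

$$Tu\in K-K\subset\mathcal X-\mathcal X+2\delta A.$$

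So the Euclidean unit ball of $\mathbb R^I$ splits into at most $n^2$ pieces of diameter at most $1$ for the seminorm $\sqrt s\,[Tu]/(8\delta)$. This seminorm has the form $\max_{j\le n}|\langle a_j,u\rangle|$. Corollary 2 gives $u\in\{-1,0,1\}^I$ with at least $N/8\ge s/24$ entries equal to $-1$ and

$$[Tu]\le C\delta\sqrt{\ell/s}\,\log\ell.$$

Extend $u$ by zero and let $\sigma=\sum\lambda_i(1+u_i)\ge1/2$. The point $w'=\sigma^{-1}\sum\lambda_i(1+u_i)x_i$ uses at most $23s/24$ points, and $w'-w=Tu/\sigma$. □

Start from $y$ and apply Lemma 8 until at most $s_0=C_0\ell\log^4\ell$ points remain. The errors are dominated by a geometric series. If the absolute constant $C_0$ is large enough, the final point $w$ satisfies

$$[w-y]\le C\delta\sqrt{\ell/s_0}\,\log\ell\le\frac\delta{2\log\ell}.$$

Let $r=\log_ks_0+3$. By Lemma 1 there is $x\in\mathcal X$ with $\|x-w\|_A\le r\delta_k$. Then

$$\delta\le f_x(x-y)\le r\delta_k+\frac\delta{2\log\ell}.$$

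Since $r\le C\log\ell$, it follows that

$$\frac\delta{\delta_k}\le r+\frac r{\log\ell}\le\log_k\ell+4\log_k\log\ell+C.\qquad\square$$

### B.3 The cube (point (ii))

Take $J=\lfloor\log_k(\ell/5)\rfloor$. As before we may assume $J\ge2$. Lemma 6 with $b=1$ gives a set $\mathcal X$ of at most $100^{\ell/5}\le n$ points. For the norm $\|(v,t)\|=|v|+|t|$, it satisfies $\delta_k\le1$ and $\|x-y\|\ge J-1$ for all $x\in\mathcal X$.

Choose functionals $f_x$ of dual norm $1$ with $f_x(x-y)=\|x-y\|$. Map each vector $z$ to $(f_x(z))_{x\in\mathcal X}$, and pad with zeros to reach dimension $d$. This linear map into $(\mathbb R^d,\|\cdot\|_\infty)$ increases no distance and preserves the distances from $y$ to the points of $\mathcal X$. The image therefore has

$$\delta/\delta_k\ge J-1\ge\log_k\ell-5.\qquad\square$$

## C Proofs of Theorems 3 and 4

### C.1 The simplex

Point (i) of Theorem 3 is contained in Lemma 1. For (ii), linear invariance allows us to take

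$$A=\Big\{v\in\mathbb R^{d+1}:\ \sum_l v_l=0,\ \max_lv_l\le1\Big\},\qquad\|v\|_A=\max_lv_l.$$

Let $J=\lfloor\log_k(n/(3\log n))\rfloor$, which is at least $\log_k(n/\log n)-3$. We may assume $J\ge1$. Put $s=k^J$, so that $Js\le n/2$. In $\mathbb R^s\times\mathbb R$ consider the $Js+1\le n$ points

$$x_{ij}=(Js\,k^{-j}e_i,\ j)\quad(1\le i\le s,\ 0\le j<J),\qquad x_*=(0,J).$$

Their coordinate sums lie in $[0,Js]$. To a vector with coordinate sum $\sigma$, append $d-s$ coordinates equal to $-\sigma/(d-s)$. This is a linear map into the hyperplane containing $A$. Since $d-s\ge Js$, the new coordinates lie in $[-1,0]$ on the whole convex hull.

Consider the barycentre of $k$ of the points, not all equal to $x_*$. Among them let $x_{ij}$ have the smallest height $j$. Put $z=x_{i,j+1}$ if $j+1<J$, and $z=x_*$ otherwise. The first $s$ coordinates of $z$ are at most those of the barycentre. Every other coordinate exceeds that of the barycentre by at most $1$. Hence $\delta_k\le1$.

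Let $y$ be the average of the $x_{i0}$. Its first $s$ coordinates equal $J$, and its height is $0$. The $i$th coordinate of $x_{ij}-y$ is $J(k^{J-j}-1)\ge J$, and the height of $x_*-y$ is $J$. Hence $\delta\ge J$. □

### C.2 Uniform samples

Choose a set $\mathcal X$ of at most $n'$ points with $\delta/\delta_k>\rho_k(A,n')-1$. After a dilation,

$$\delta_k(\mathcal X)<a,\qquad\delta(\mathcal X)>(\rho_k(A,n')-1)\,a.$$

If two finite sets are within Hausdorff distance $\eta$, so are their convex hulls and their sets of $k$-point barycentres. Since $\|\cdot\|_A$ is Lipschitz, the two strict inequalities hold for every finite set within distance $\eta$ of $\mathcal X$, provided $\eta$ is small enough.

Let $S$ be the union of the balls of radius $\eta$ centred on $\mathcal X$, with $\eta$ also small enough to make them disjoint. The probability that some ball receives no observation is at most $n'e^{-n/n'}\le1/n$. Outside this event the sample is within Hausdorff distance $\eta$ of $\mathcal X$, which proves Theorem 4. □
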